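# Three Blocks Suffice: Generic Nonparametric Identification of a Random Rule Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Random Rule Model, a softmax gate selects one of several deterministic decision rules, and only the resulting binary choice is observed. We ask whether the rule weights can be recovered when the gate is nonparametric and no two menus share the same features. Let each rule's score be a sum of unknown continuous functions of known, non-nested blocks of features, and consider a connected open set of features on which recommendations are constant. With three or more blocks and a generic gate, choice probabilities on this set determine the weights of all active rules up to labels, for any number of rules. With one or two blocks, this fails at every gate once two rules agree. Given attention rules and a distinctness condition on the library, switching supplies the labels. For smooth generic gates, the weights are then estimable, away from region boundaries, at the nonparametric rate of the largest block. A corollary gives generic identification of nonparametric finite mixtures without conditional independence.

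## 1 Introduction

A procedural account of choice says which decision rules people use and how their use changes with the environment. The Random Rule Model of Seror (2026a) makes such an account estimable. A gate assigns weights to a library of deterministic rules as a function of menu features, and the choice probability is the weighted vote of the rules that do not abstain. The output is the share of each decision attributed to each rule. Its value depends on whether these shares are determined by behavior or by the functional form of the gate.

Seror identifies the shares from menus that have identical features but different recommendations. That argument cannot cover his baseline specification. His features include the gaps in minimum, maximum and modal payoffs, which fix the recommendations of the four extremum rules. The two attention rules never switch. At a given feature value, six of the twelve columns of his identifying matrix therefore span at most two dimensions. Its rank is at most eight on any dataset, and eleven is required. Nor can the affine form of the gate be relied on, since his specification test rejects it. At the other extreme, unrestricted weights let the attention rules alone reproduce any behavior (Seror, 2026b).

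This paper locates the boundary of identification within a broad family of nonparametric gates. We let each score be a sum of arbitrary continuous functions, one for each of $k$ known blocks of features. Blocks may overlap. The family includes additive gates, gates with interactions up to any given order, and the unrestricted gate.

The main result is that the threshold is three blocks. For $k\ge3$ and a generic gate, the probability of choosing Left on a connected open set of features with constant recommendations determines the share of every active rule there, up to labels. No feature value needs to be repeated, no rule needs to switch, and the number of rules is arbitrary. For $k\le2$, the conclusion fails at every gate once two rules agree. In particular, with three or more features, removing only the highest-order interaction from the unrestricted gate turns an unidentified model into a generically identified one.

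Rule switching is needed only to attach names to the recovered shares. Once it has done so, the squared error in the decomposition is bounded by a constant times the excess prediction error, away from region boundaries and over any compact class of gates. For smooth additive gates, this gives the one-dimensional nonparametric rate from one choice per menu. Trimmed average shares can be estimated at rate $n^{-1/2}$ when smoothness exceeds half the size of the largest block.

**Related literature.** The closest results concern nonparametric finite mixtures. Hall and Zhou (2003) and Allman, Matias and Rhodes (2009), the latter using Kruskal (1977), identify mixtures with three conditionally independent measurements. Kasahara and Shimotsu (2009) and Higgins and Jochmans (2023) treat Markov components. Alexandr, Coons and Sturma (2024) study the dimension of two-component mixtures of discrete decomposable graphical models. All of these use conditional independence and observe the mixture itself. We observe only a ratio of two mixtures, whose components need satisfy no conditional independence. To our knowledge, the general three-block threshold is new even for ordinary mixtures. Where they apply, the earlier identification theorems have the advantage of explicit rank conditions.

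Identification results for mixtures of experts, such as Jiang and Tanner (1999) and Nguyen, Ho and Rinaldo (2025), use affine gates and distinct experts. Our gate is nonparametric, and within a region all experts on the same side are identical. Henry, Kitamura and Salanié (2014) obtain partial identification from covariates that shift mixture weights. Kops et al. (2026) and Caradonna and Turansick (2026) study the recovery of a distribution over behavioral types.

Our rank computation adapts the tropical method of Draisma (2008). For secant varieties, Massarenti and Mella (2024) pass from dimension counts to uniqueness. A ratio of sums does not define a secant variety, and we instead exploit identification on many overlapping subgrids. The last algebraic step uses the factorization of exponential sums, which goes back to Ritt (1927).

## 2 Model

### 2.1 Setup

Let $\mathcal F$ be a finite library of rules. At a binary menu $A$, each rule recommends Left, recommends Right, or abstains. Write $L$ and $R$ for the sets of rules recommending each side. These rules are *active*, and $(L,R)$ is the *pattern* of the menu. The menu has features $z\in[0,1]^d$.

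A *gate* is a list of scores $u=(u_f)_{f\in\mathcal F}$, each a function of $z$, with the score of one baseline rule set to zero. The *responsibility* of an active rule and the probability of choosing Left are

$$
q_f=\frac{e^{u_f(z)}}{\sum_{g\in L\cup R}e^{u_g(z)}},\qquad p=\sum_{f\in L}q_f .
$$

Inactive rules have zero responsibility. Affine scores give the model of Seror (2026a).

### 2.2 Regions

**Definition 1 (Region).** A *region* is a nonempty connected open set $C\subset(0,1)^d$ together with a pattern $(L,R)$ whose two sides are nonempty. For every $z\in C$, the analyst knows the choice probability $p(z)$ at some menu with features $z$ and that pattern.

Regions may overlap, but need not. In particular, the features may determine the menu. Openness requires functionally independent continuous features, so redundant features should be dropped and discrete ones held fixed.

### 2.3 Block gates

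Fix *blocks* $S_1,\dots,S_k\subset\{1,\dots,d\}$, none contained in another. All scores are assumed to lie in

$$
V=\Big\{\,z\mapsto \sum_{j=1}^k v_j(z_{S_j})\ :\ v_1,\dots,v_k\text{ continuous}\Big\}.
$$

Singleton blocks give additive gates. Taking all blocks of size $r$ allows arbitrary interactions up to order $r$, and then $k\ge3$ whenever $d\ge3$ and $1\le r<d$. A single block containing every feature gives the unrestricted gate.

**Definition 2 (Generic).** A set of gates is *generic* if both of the following hold.

1. It contains a dense countable intersection of open sets, in the supremum norm.
2. There is a finite-dimensional space $\Pi$ of polynomial gates such that, for every Lipschitz gate $u$, the set contains $u+\theta$ for Lebesgue-almost every $\theta\in\Pi$.

The second requirement is prevalence in the sense of Hunt, Sauer and Yorke (1992). Only the true gate will be required to be generic. Competing gates may be arbitrary members of the class.

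## 3 Identification via Block Structure

**Identification within a region.** The first result uses no variation in recommendations.

**Theorem 1 (Three-block threshold).**

*(i) Suppose $k\ge3$. There is a generic set of gates $u$ for which the following holds on every region $(C,L,R)$. Consider a second model, with any library, scores in $V$, and a pattern $(L',R')$ on $C$ satisfying $|L'|+|R'|\le|L|+|R|$. If it gives the same choice probabilities on $C$, then there is a bijection $\pi:L'\cup R'\to L\cup R$ with $\pi(L')=L$ such that*

$$
q'_f(z)=q_{\pi(f)}(z)\qquad\text{for all }f\in L'\cup R'\text{ and }z\in C. \tag{1}
$$

*(ii) Suppose $k\le2$ and $|L|+|R|\ge3$. For every gate there is a continuum of gates with the same choice probabilities on $C$ and pairwise different responsibilities.*

*Proof sketch.* Restrict the model to a large finite grid of features. With three blocks, the scores can be chosen so that any $k-1$ blocks outvote the remaining one. This produces a gate at which the Jacobian has full rank, so the model is generically locally identified on every sufficiently large subgrid.

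If an open set of gates had observationally equivalent rivals, one could select a rival smoothly. Comparing overlapping subgrids shows that the rival's scores at a point depend only on the true scores at that point. The block structure makes this dependence affine, and the only affine maps preserving choice probabilities are relabelings. A dimension count then shows that, for a generic gate, every feature value lies on an identifying grid. Part (ii) is the nonuniqueness of matrix factorization. Appendices A and B give the full proof. ∎

Part (i) also makes the library falsifiable. If behavior is generated by a generic gate and more rules are active than the analyst allows, no gate in the class fits the region exactly. The attention rules cannot fully absorb an omitted procedure.

The result extends to larger menus. For each alternative, apply it with $L$ the set of rules recommending that alternative and $R$ the other active rules.

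**Finite mixtures.** When $R$ consists of the baseline rule alone, the odds are $\sum_{f\in L}e^{u_f}$. Theorem 1 then reads as follows.

**Corollary 2 (Mixtures without conditional independence).** *Let $m\ge2$. If $k\ge3$, then for generic $(u_1,\dots,u_m)\in V^m$ the function $\sum_{f=1}^m e^{u_f}$ has exactly one representation, up to order, as a sum of at most $m$ terms $e^{v}$ with $v\in V$. If $k\le2$, the representation is never unique.*

Mixing proportions and normalizing constants are absorbed in the scores. For example, a generic mixture of any fixed number of positive continuous densities of the form $a(z_1,z_2)\,b(z_2,z_3)\,c(z_1,z_3)$ is identified. Taking the blocks to be maximal cliques, mixtures of $m\ge2$ positive continuous Markov random fields on a given graph are generically identified exactly when the graph has at least three maximal cliques.

**From responsibilities to named rules.** Now suppose that finitely many regions are observed. Suppose also that the library contains the attention rules A1 and A2, which always recommend Left and Right respectively.

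Two regions are *adjacent* if their closures meet. A *territory* of a rule is a connected component of the adjacency graph restricted to the regions where that rule is active. Two distinct rules are *twins* if they have a territory in common and agree on all of its regions.

**Theorem 3 (Global identification of named rules).** *Suppose $k\ge3$, the library contains the attention rules, and there are no twins. For a generic gate, every gate with the same choice probabilities on all regions gives every rule the same responsibility on all regions.*

*Proof sketch.* Theorem 1 gives one permutation per region. Continuity forces adjacent regions to treat their common active rules alike. A rule can therefore be exchanged only with a twin. See Appendix C. ∎

If each rule has one territory, the condition says only that no two rules behave identically on all regions. In that case it is also necessary, since the scores of identical rules can be exchanged.

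## 4 Estimation

We observe $n$ independent and identically distributed pairs $(A_t,Y_t)$, with one choice $Y_t\in\{0,1\}$ per menu and $\mathbb E[Y_t\mid A_t]=p(A_t)$. Each menu belongs to one of finitely many known regions. On each region, the joint law of region and features has a density bounded above and away from zero.

Let $r=\max_j|S_j|$. For $s\ge1$, let $\mathcal B_s$ be the class of gates whose block components lie in a fixed closed Hölder ball of smoothness $s$. For a compact subset $K$ of a region $C$, let $\mathbf 1_K(A)$ indicate that $A$ belongs to that region and has features in $K$. The trimmed responsibility weight of rule $f$ is

$$
w_f(K)=\mathbb E[\mathbf 1_K(A)\,q_f(A)].
$$

**Theorem 4 (Stability and rates).** *Assume the conditions of Theorem 3, and let the true gate $u$ belong to the generic set constructed in its proof. Fix a region $C$ and a compact set $K\subset C$.*

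*(i) For every class $\mathcal B$ of gates that is compact in the supremum norm, there is $c<\infty$ such that all $u'\in\mathcal B$ satisfy*

$$
\int_K\sum_f(q'_f-q_f)^2\,dz\ \le\ c\,\mathbb E\big[(p'(A)-p(A))^2\big].
$$

*(ii) If $u\in\mathcal B_s$, a sieve least-squares estimator satisfies*

$$
\mathbb E\int_K\sum_f(\hat q_f-q_f)^2\,dz=O\big(n^{-2s/(2s+r)}\big).
$$

*(iii) If in addition $s>r/2$, there is an estimator with $\hat w_f(K)-w_f(K)=O_P(n^{-1/2})$.*

The estimators and the proof are in Appendix D. The expectation in (i) is the excess mean squared error, so a gate that predicts well must also attribute well. The rate in (ii) is the classical optimal rate for a regression function of $r$ variables (Stone, 1982). Its exponent depends on neither the number of rules nor the total number of features. The constants depend on these quantities, on the true gate and on $K$.

## 5 Conclusion

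Recovering procedural heterogeneity requires neither repeated features nor a parametric gate. For generic gates, three blocks determine the responsibilities within a region up to labels, and two blocks do not. Under the conditions of Theorem 3, switching assigns those responsibilities to named rules, and the decomposition is stable under small prediction errors.

The results have limits. They are generic, so they do not certify any particular gate, such as an exactly affine one. The proofs give no useful bound on the stability constant, which may be large for a large library. The rates exclude region boundaries, and we make no claim about computation. How much of the identifying information is usable at current sample sizes remains an empirical question.

## References

Alexandr, Y., J. I. Coons and N. Sturma (2024). Mixtures of discrete decomposable graphical models. *Algebraic Statistics* 15.

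Allman, E., C. Matias and J. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37.

Caradonna, P. and C. Turansick (2026). Identification in stochastic choice. arXiv:2602.19950.

Draisma, J. (2008). A tropical approach to secant dimensions. *Journal of Pure and Applied Algebra* 212.

Györfi, L., M. Kohler, A. Krzyżak and H. Walk (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer.

Hall, P. and X.-H. Zhou (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Annals of Statistics* 31.

Henry, M., Y. Kitamura and B. Salanié (2014). Partial identification of finite mixtures in econometric models. *Quantitative Economics* 5.

Higgins, A. and K. Jochmans (2023). Identification of mixtures of dynamic discrete choices. *Journal of Econometrics* 237.

Hirshberg, D. and S. Wager (2021). Augmented minimax linear estimation. *Annals of Statistics* 49.

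Hunt, B., T. Sauer and J. Yorke (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the AMS* 27.

Jiang, W. and M. Tanner (1999). On the identifiability of mixtures-of-experts. *Neural Networks* 12.

Kasahara, H. and K. Shimotsu (2009). Nonparametric identification of finite mixture models of dynamic discrete choices. *Econometrica* 77.

Kops, C., P. Manzini, M. Mariotti and I. Pasichnichenko (2026). Identifying behavioral types. arXiv:2602.10756.

Kruskal, J. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra and its Applications* 18.

Massarenti, A. and M. Mella (2024). Bronowski's conjecture and the identifiability of projective varieties. *Duke Mathematical Journal* 173.

Nguyen, H., N. Ho and A. Rinaldo (2025). Convergence rates for softmax gating mixture of experts. arXiv:2503.03213.

Ritt, J. F. (1927). A factorization theory for functions $\sum a_ie^{\alpha_ix}$. *Transactions of the AMS* 29.

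Sauer, T., J. Yorke and M. Casdagli (1991). Embedology. *Journal of Statistical Physics* 65.

Seror, A. (2026a). A random rule model. arXiv:2603.04105.

Seror, A. (2026b). Revealed parsimony in stochastic choice. arXiv:2601.02964.

Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.

van der Vaart, A. and J. Wellner (1996). *Weak Convergence and Empirical Processes.* Springer.

# Online Appendix

## A Identification on a Finite Grid

### A.1 Notation and linear algebra

Assume $k\ge3$. Fix a pattern $(L,R)$ and let $M=|L|+|R|-1$. Choose $f_0\in R$ and subtract its score from all active scores. The scores at a point then form a vector $x\in\mathbb R^M$, with the convention $x_{f_0}=0$. The log-odds are

$$
\Phi(x)=\log\sum_{f\in L}e^{x_f}-\log\sum_{g\in R}e^{x_g}.
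$$

Let $J$ be the set of features that belong to some block but not to all blocks. A *grid* is a product $G=\prod_iG_i$ of finite sets with $|G_i|=1$ for $i\notin J$. Its *sides* are the numbers $|G_i|$, $i\in J$, which we take to be at least two. On a grid we may replace $S_j$ by $S_j\cap J$. The blocks remain non-nested, their union is $J$, and their intersection is empty.

A *block value* is a pair $(j,y_{S_j})$ with $y\in G$, so each point has $k$ block values. Let $V(G)$ be the span of the indicators of block values. It is the restriction of $V$ to $G$. Put

$$
U(G)=V(G)^M,\qquad P_G(u)=\Phi\circ u\in\mathbb R^G .
$$

Restriction to a subgrid $B$ maps $U(G)$ onto $U(B)$.

Two points $z,z'\in G$ are *opposite* if they differ in every coordinate of $J$. For $T\subset J$, let $y^T$ agree with $z$ on $T$ and with $z'$ elsewhere. We use three facts.

**(F1)** *If $v\in V(G)$ vanishes at $y^T$ for every $T$ contained in a block, then $v(z)=0$. In particular, if $v$ vanishes on $G\setminus\{z\}$, then $v(z)=0$.*

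Möbius inversion gives $v(y^T)=\sum_{T'\subset T}c_{T'}$, where $c_{T'}=0$ unless $T'$ lies in a block. Induction on $|T'|$ shows that the remaining coefficients vanish too. The second claim follows because no block equals $J$.

**(F2)** *If $v\in V(G)$ and $v(z)=0$, then $v$ is a linear combination of indicators of block values, each supported on a set $\{y:y_i=a\}$ with $a\ne z_i$.*

Write $v=\sum_j\big(v_j-v_j(z_{S_j})\big)$. Only block values other than those of $z$ appear.

**(F3)** *If $a:G\to\mathbb R$ satisfies $aV(G)\subset V(G)$, then $a$ is constant.*

Fix $i\in J$ and a block $S$ not containing $i$. No block contains $S\cup\{i\}$, so a mixed difference in all these coordinates annihilates $V(G)$. Apply it at $z$ to the function $a(y)\mathbf 1\{y_S=z_S\}$. Two terms survive, and they show that changing $z_i$ does not change $a(z)$.

The space $V(G)$ has a basis of integer vectors. After exponentiating the coordinates in this basis, the weights $e^{u_f(z)}$ are monomials and the odds are rational functions. The exceptional sets below are semialgebraic in these coordinates, and we use the following standard facts (van den Dries, 1998):

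- A semialgebraic set is a finite union of $C^1$ manifolds and has the same dimension as its closure. It has full dimension exactly when it has nonempty interior.
- If all its fibers under a coordinate projection have codimension at least $c$, so does the set.
- A semialgebraic correspondence with nonempty values on an open set has a selection that is $C^1$ on some open ball.

### A.2 The finite identification result

A *rival* of $u\in U(G)$ consists of a pattern $(L',R')$ with $M'\le M$ and scores $u'\in V(G)^{M'}$ having the same log-odds on $G$. It is a *relabeling* if (1) holds on $G$ for a single side-preserving bijection.

**Proposition A.1.** *There is $N$ such that, on every grid $G$ with all sides at least $N$, the following hold for all $u\in U(G)$ outside a semialgebraic set of lower dimension:*

*(a) every rival of $u$ is a relabeling;*

*(b) $DP_G(u)$ is injective;*

*(c) the active scores are pairwise distinct at each point of $G$.*

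*Proof.* Property (c) excludes finitely many hyperplanes. We prove (b) and then (a).

**Step 1 (local identification).** Let $B$ be a grid with all sides equal to $N_1$. Give each block value an independent uniform color in $L\times R$, and write $\kappa=|L||R|$. For large $N_1$, some coloring has this property:

> For every $z\in B$ and every color, there is a point $z'$ opposite to $z$ such that all block values of the points $y^T$, except those of $z$ itself, have that color.

To see this, fix $z$ and the color. Choose $N_1-1$ candidates for $z'$ that are opposite to $z$ and to each other. Each candidate imposes conditions on at most $k2^d$ block values. Each of these contains a coordinate of that candidate, so different candidates succeed independently. The property therefore fails with probability at most

$$
\kappa N_1^d\big(1-\kappa^{-k2^d}\big)^{N_1-1},
$$

which is less than one for large $N_1$.

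Fix such a coloring. Let $h_f(z)$ count the block values of $z$ whose color contains $f$, so that $h_f\in V(B)$. Say that $(f,g)$ *wins* at a point if at least $k-1$ of its block values have color $(f,g)$. At such a point $h_f,h_g\ge k-1\ge2$, while every other rule has count at most one.

Consider the scores $u_f=t(h_f-h_{f_0})$ and let $t\to\infty$. At a point $z$ where $(f,g)$ wins, the corresponding row of $DP_B(u)$ converges to the functional

$$
v\mapsto v_f(z)-v_g(z).
$$

Suppose that $v\in U(B)$ is annihilated by all these limiting rows. Fix $z$ and $(f,g)$, and take $z'$ from the coloring property. If $T\subset S_j$, then for each $l\ne j$ the $l$-th block value of $y^T$ contains a coordinate of $z'$, because $S_l\not\subset S_j$. Hence $(f,g)$ wins at $y^T$. By (F1), $v_f(z)=v_g(z)$. This holds for all $z$ and all $(f,g)\in L\times R$. Since $v_{f_0}=0$, we get $v=0$.

Thus $DP_B(u)$ is injective for large $t$. Its minors are analytic in $u$, so it is injective on an open dense subset of $U(B)$.

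Set $N=N_1+1$. For $u$ in an open dense subset of $U(G)$, the Jacobian is injective on every subgrid with sides $N_1$. These subgrids cover $G$, which proves (b).

**Step 2 (a rival depends on the true scores point by point).** Suppose that (a) fails on a set of full dimension. There are finitely many possible sizes $(|L'|,|R'|)$. Hence there are a pattern $(L',R')$, an open ball $O\subset U(G)$ and a $C^1$ map $\Psi:O\to V(G)^{M'}$ such that $\Psi(u)$ is always a rival of $u$ and never a relabeling. Shrink $O$ so that the Jacobian is injective throughout $O$ on every subgrid $B$ with sides $N_1$.

Fix $u\in O$. For $v\in U(G)$, write $v'=D\Psi(u)v$. Differentiating the equality of log-odds on $B$ gives

$$
DP_B(u|_B)\,v|_B=DP'_B(\Psi(u)|_B)\,v'|_B .
$$

So $v'|_B=0$ implies $v|_B=0$. The linear map $v\mapsto v|_B$ has rank $M\dim V(B)$, while $v\mapsto v'|_B$ has rank at most $M'\dim V(B)$. As $M'\le M$, we must have $M'=M$, and the two kernels coincide:

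$$
v|_B=0\quad\Longleftrightarrow\quad v'|_B=0. \tag{A.1}
$$

Now suppose $v(z)=0$. By (F2), $v$ is a sum of elements of $U(G)$, each supported on a set $\{y_i=a\}$ with $a\ne z_i$. For each summand, choose a subgrid $B$ with sides $N_1$ that contains $z$ and omits the value $a$ in coordinate $i$. By (A.1), the image of that summand vanishes at $z$. Hence $v'(z)=0$.

Since $O$ is convex, $\Psi(u)(z)$ is a $C^1$ function of $u(z)$ alone. Its derivative is an $M\times M$ matrix $\Lambda_z(u)$, also a function of $u(z)$ alone, and

$$
v'(z)=\Lambda_z(u)\,v(z).
$$

**Step 3 (the dependence is affine).** For every $v\in U(G)$, the components of $v'$ belong to $V(G)$. Taking $v$ with a single nonzero component shows that each entry of $z\mapsto\Lambda_z(u)$ multiplies $V(G)$ into itself. By (F3), $\Lambda_z(u)=\Lambda(u)$ does not depend on $z$.

Take opposite points $z,z'$. The matrix $\Lambda(u)$ is unchanged by moves within $O$ that fix $u(z)$, and by moves that fix $u(z')$. These directions span $U(G)$, because $V(G)$ contains a function equal to one at $z$ and zero at $z'$. Thus $\Lambda$ is constant on $O$, and

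$$
\Psi(u)(z)=\Lambda u(z)+b_z
$$

for some vectors $b_z$. Applying (A.1) to constant $v$ shows that $\Lambda$ is invertible. Finally, the identity

$$
\Phi'(\Lambda x+b_z)=\Phi(x) \tag{A.2}
$$

holds on an open set of $x$, and hence on all of $\mathbb R^M$ by analyticity.

**Step 4 (affine symmetries are relabelings).** Fix $z$ and put $x'=\Lambda x+b_z$. Define $E_L=\sum_{f\in L}e^{x_f}$ and $E_R=\sum_{g\in R}e^{x_g}$, and define $E'_L,E'_R$ likewise from $x'$ and $(L',R')$. Equation (A.2) says

$$
E_LE'_R=E'_LE_R .
$$

The linear forms in $x$ that occur as exponents generate a free abelian group of finite rank. Exponentials of distinct linear forms are linearly independent. The identity therefore holds in a Laurent polynomial ring, which has unique factorization and whose units are the single nonzero terms.

The Newton polytope of an exponential sum is the convex hull of its exponents, and the polytope of a product is the Minkowski sum of the polytopes of its factors. Differences between exponents of a divisor of $E_L$ therefore lie in $\operatorname{span}\{x_f-x_g:f,g\in L\}$. The analogous statement holds for $E_R$. These two spans meet only at zero, because the $M+1$ forms $x_f$ are affinely independent. So $E_L$ and $E_R$ are coprime. Since $\Lambda$ is invertible, $E'_L$ and $E'_R$ are coprime as well.

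It follows that $E'_L=\xi E_L$ and $E'_R=\xi E_R$ for one unit $\xi$. Matching terms gives a side-preserving bijection $\pi$ with

$$
x'_f-x'_g=x_{\pi(f)}-x_{\pi(g)}\qquad\text{for all }f,g\in L'\cup R'.
$$

The linear parts of these identities determine $\pi$ from $\Lambda$, so $\pi$ does not depend on $z$. Thus $\Psi(u)$ is a relabeling, a contradiction. ∎

## B Proof of Theorem 1

Choose $N$ to work for all patterns in $\mathcal F$. Let $\mathcal G(G)\subset U(G)$ be the interior of the set on which (a)–(c) hold. Its complement has lower dimension. It depends only on the sides of $G$, and not on the locations of the grid points.

**Step 1 (good grids).** A *pointed grid* $(G,z)$ is a grid with all sides $N+1$ together with a point $z\in G$. For $i\in J$, let

$$
G^{(i)}=\{y\in G:y_i\ne z_i\}.
$$

Call the pointed grid *good* for $u$ if $u|_{G^{(i)}}\in\mathcal G(G^{(i)})$ for every $i\in J$. This is an open condition on $u|_G$.

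A good grid satisfies (a) and (b). Indeed, a rival is a relabeling on each $G^{(i)}$. These subgrids share a point opposite to $z$, where the scores are distinct, so their bijections coincide. They cover $G\setminus\{z\}$, and (F1) extends the equality of score differences to $z$. Likewise, a vector in the kernel of $DP_G(u)$ vanishes on each $G^{(i)}$, and hence at $z$.

Call a gate *regular* if, for every pattern and every $z\in(0,1)^d$, it has good pointed grids $(G,z)$ of arbitrarily small diameter.

**Step 2 (failure on many grids has high codimension).** Choose pointed grids $(G^1,0),\dots,(G^{d+1},0)$ whose nonzero coordinate values are pairwise disjoint. Let $\Gamma$ be the smallest grid containing them. Let $\mathcal E\subset U(\Gamma)$ be the set of scores for which none of them is good. We claim that $\mathcal E$ has codimension at least $d+1$.

Fix $x\in\mathbb R^M$ and define the affine spaces

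$$
W_a=\{u\in U(G^a):u(0)=x\}.
$$

Restriction maps $W_a$ onto $U((G^a)^{(i)})$, because the function $\mathbf 1\{y_i=0\}$ adjusts the value at $0$ without affecting that subgrid. Goodness therefore fails on a subset of $W_a$ of codimension at least one.

Next, restriction maps $\{u\in U(\Gamma):u(0)=x\}$ onto $\prod_aW_a$. Given $u^a\in W_a$, use (F2) to write $u^a-x$ as a combination of indicators. Viewed on $\Gamma$, these indicators vanish on all the other grids, so adding the combinations to $x$ gives a common extension.

Thus $\mathcal E$ has codimension at least $d+1$ in each slice $\{u(0)=x\}$, which proves the claim.

**Step 3 (regular gates are generic).** We use a dimension count of the kind in Sauer, Yorke and Casdagli (1991). Let $\Pi$ consist of the gates whose block components are polynomials of degree at most $(d+1)N$ in each variable. Translation $\tau_z\theta=\theta(z+\cdot)$ is a linear automorphism of $\Pi$ and depends polynomially on $z$.

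Fix a pattern and $\rho\in\{1,1/2,1/3,\dots\}$. By Lagrange interpolation, restriction of the normalized active scores to $\rho\Gamma$ is a linear surjection $Q:\Pi\to U(\Gamma)$. Let $Q^+$ be a linear right inverse.

Let $u$ be Lipschitz. Suppose that $z+\rho\Gamma$ lies in the cube and that none of the grids $(z+\rho G^a,z)$ is good for $u+\theta$. Then

$$
\theta=\tau_{-z}\Big(Q^+\big(e-u|_{z+\rho\Gamma}\big)+\zeta\Big)
\qquad\text{for some }e\in\mathcal E,\ \zeta\in\ker Q .
$$

The right side is locally Lipschitz in $(z,e,\zeta)$. These arguments range over a set of Hausdorff dimension at most

$$
d+\dim\mathcal E+\dim\ker Q\le\dim\Pi-1 .
$$

Such $\theta$ therefore form a null set. Taking the union over patterns and $\rho$ shows that $u+\theta$ is regular for almost every $\theta$.

Lipschitz gates are dense, so regular gates are dense. For each $m\ge3$, consider the gates that have, for every pattern, a good pointed grid of diameter less than $1/m$ at every $z\in[1/m,1-1/m]^d$. Goodness survives small changes in the gate and small translations of the grid. By compactness, this set of gates is open. The regular gates are the intersection of these sets over $m$, so they are generic.

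**Step 4 (part (i)).** Let $u$ be regular and let $u'$ be as in the theorem. Fix $z\in C$ and a good pointed grid $(G,z)$ inside $C$. For small $h$, the translated grid $G+h$ is also good and inside $C$. So (1) holds on $G+h$ for some bijection $\pi_h$.

At a point opposite to $z$, the true responsibilities are distinct. Continuity of both gates then gives $\pi_h=\pi_0$ for small $h$. Hence (1) holds with $\pi_0$ on a neighborhood of $z$.

For each bijection $\pi$, let $C_\pi$ be the interior of the subset of $C$ on which (1) holds. We have shown that these sets cover $C$. They are disjoint, because regularity makes the points with distinct responsibilities dense. Since $C$ is connected, one of them equals $C$.

**Step 5 (part (ii)).** Two active rules $f,g$ are on the same side. For $k=2$, write

$$
e^{u_f}=a_f(z_{S_1})\,b_f(z_{S_2}),\qquad e^{u_g}=a_g(z_{S_1})\,b_g(z_{S_2}),
$$

with positive continuous factors. For $k=1$, take $b_f=b_g=1$. Replace the two weights by

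$$
a_f(b_f+\varepsilon b_g)\qquad\text{and}\qquad(a_g-\varepsilon a_f)\,b_g .
$$

For small $\varepsilon>0$, both are positive and have logarithms in $V$. Their sum is unchanged, so the choice probabilities on $C$ are unchanged. The responsibility of $f$ increases strictly with $\varepsilon$. Subtracting the baseline score restores the normalization. ∎

## C Proof of Theorem 3

For each pair of adjacent regions, fix a point in the intersection of their closures. Call $u$ *separated* if, at each of these points, the differences $u_a-u_b$ are distinct across ordered pairs $a\ne b$. This excludes finitely many closed hyperplanes, each defined by a functional that is nonzero on the constant gates in $\Pi$. The gates that are both regular and separated are therefore generic. Let $u$ be one of them.

Suppose $u'$ gives the same choice probabilities. By Theorem 1 and continuity, each region $C$ has a side-preserving permutation $\pi_C$ of its active rules such that

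$$
u'_f-u'_g=u_{\pi_C(f)}-u_{\pi_C(g)}\qquad\text{on }\overline C .
$$

Let $f$ be active in adjacent regions $C$ and $D$, and let $g\ne f$ be an attention rule. Evaluate both identities at the chosen common point. Separation gives $\pi_C(f)=\pi_D(f)$.

Now fix $C$, and let $\mathcal T(f)$ be the territory of $f$ containing $C$. The image of $f$ is the same throughout $\mathcal T(f)$. So $\pi_C(f)$ is active and agrees with $f$ on all of that territory, and

$$
\mathcal T(f)\subset\mathcal T(\pi_C(f))\subset\mathcal T(\pi_C^2(f))\subset\cdots .
$$

The permutation has finite order, so these inclusions are equalities. If $\pi_C(f)\ne f$, the two rules are twins. Hence every $\pi_C$ is the identity. ∎

## D Proof of Theorem 4

Choose a compact set $K'\subset C$ whose interior contains $K$. For a gate $v$, let $|v(z)|$ be the norm of its normalized active scores in this region. The choice probability and the responsibilities have bounded first and second derivatives with respect to these scores. The constant $c$ may change between occurrences.

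**A local inequality.** There are $\delta>0$ and $c$ such that every gate $u'$ with $\sup_{K'}|u'-u|\le\delta$ satisfies

$$
\int_K|u'-u|^a\,dz\le c\int_{K'}|p'-p|^a\,dz,\qquad a=1,2. \tag{A.3}
$$

To prove this, fix $z\in K$ and a good pointed grid $(G,z)$ in the interior of $K'$. The map from scores on $G$ to choice probabilities has an injective derivative at $u|_G$. It is therefore bi-Lipschitz on a neighborhood of $u|_G$. For small $h$ and $\delta$, both $u|_{G+h}$ and $u'|_{G+h}$ lie in that neighborhood, so

$$
|u'(z+h)-u(z+h)|\le c\sum_{y\in G}|p'(y+h)-p(y+h)| .
$$

Raise this to the power $a$ and integrate over a small ball of $h$. Finitely many of the resulting neighborhoods cover $K$, which gives (A.3).

**Part (i).** If $\sup_{K'}|u'-u|\le\delta$, apply (A.3) and the lower bound on the density. The gates in $\mathcal B$ with $\sup_{K'}|u'-u|\ge\delta$ form a compact set. On it, the excess mean squared error is continuous, and it is positive by Theorem 3. It is therefore bounded away from zero. The left side of (i) is bounded, so enlarging $c$ completes the proof.

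**Part (ii).** The class $\mathcal B_s$ is compact and has supremum-norm $\varepsilon$-nets of log-cardinality $O(\varepsilon^{-r/s})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Take such a net $\mathcal N\subset\mathcal B_s$ with $\varepsilon=n^{-s/(2s+r)}$, and let $\hat u$ minimize the sum of squared prediction errors over $\mathcal N$.

Least squares over a finite class of $[0,1]$-valued predictors satisfies

$$
\mathbb E\|\hat p-p\|^2\le2\min_{u'\in\mathcal N}\|p'-p\|^2+c\,\frac{1+\log|\mathcal N|}{n},
$$

where the norm is $L^2$ under the law of menus (Györfi et al., 2002, Theorem 7.1). Both terms are $O(n^{-2s/(2s+r)})$. Now apply part (i).

**Part (iii).** We use balancing weights in the manner of Hirshberg and Wager (2021). Write $\dot p_u[v]$ and $\dot q_u[v]$ for the derivatives of $p$ and $q_f$ at $u$ in direction $v$.

Apply (A.3) with $a=1$ to $u+tv$, divide by $t$, and let $t\downarrow0$. Using the density bounds,

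$$
\big|\mathbb E[\mathbf 1_K\dot q_u[v]]\big|\le c\,\mathbb E\big[\mathbf 1_{K'}|\dot p_u[v]|\big].
$$

By the Hahn–Banach theorem, there is a bounded function $\alpha$, vanishing where $\mathbf 1_{K'}=0$, such that

$$
\mathbb E[\mathbf 1_K\dot q_u[v]]=\mathbb E[\alpha\,\dot p_u[v]]\qquad\text{for all }v. \tag{A.4}
$$

Compute $\hat u$ from the first half of the sample, and let $\mathbb E_n$ denote the average over the second half. Put

$$
\mathcal D=\Big\{u'-\hat u:\ u'\in\mathcal B_s,\ \int_{K'}|u'-\hat u|^2\,dz\le n^{-1/2}\Big\}.
$$

On $\mathcal B_s$, distances between normalized scores are comparable to distances between responsibilities. Since $s>r/2$, part (ii) applied to $K'$ shows that $u-\hat u\in\mathcal D$ with probability tending to one. We work on that event.

For weights $\gamma=(\gamma_t)$ that vanish where $\mathbf 1_{K'}(A_t)=0$, define

$$
I(\gamma)=\sup_{v\in\mathcal D}\Big|\mathbb E_n\big[\mathbf 1_K\dot q_{\hat u}[v]-\gamma\,\dot p_{\hat u}[v]\big]\Big|.
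$$

Let $\hat\gamma$ minimize $I(\gamma)+n^{-1/2}\max_t|\gamma_t|$, and set

$$
\hat w_f(K)=\mathbb E_n\big[\mathbf 1_K\hat q_f+\hat\gamma\,(Y-\hat p)\big].
$$

Consider the candidate $\gamma_t=\alpha(A_t)$, and condition on the first half. By (A.4) and Cauchy–Schwarz, the population mean of the expression inside $I$ is at most

$$
c\int_{K'}|\hat u-u|\,|v|\,dz\le cn^{-1/2}
$$

in absolute value. Its sampling error is $O_P(n^{-1/2})$ uniformly over $\mathcal D$, because the class is uniformly bounded and has bracketing entropy $O(\varepsilon^{-r/s})$ with $r/s<2$ (van der Vaart and Wellner, 1996, Theorem 2.14.2). The minimizing property therefore gives

$$
I(\hat\gamma)=O_P(n^{-1/2}),\qquad\max_t|\hat\gamma_t|=O_P(1).
$$

A Taylor expansion around $\hat u$ yields

$$
\begin{aligned}
|\hat w_f(K)-w_f(K)|\le{}&\big|\mathbb E_n[\mathbf 1_Kq_f]-w_f(K)\big|+\big|\mathbb E_n[\hat\gamma\,(Y-p)]\big|+I(\hat\gamma)\\
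&+c\big(1+\max_t|\hat\gamma_t|\big)\,\mathbb E_n\big[\mathbf 1_{K'}|\hat u-u|^2\big].
\end{aligned}
$$

The first two terms are $O_P(n^{-1/2})$ by Chebyshev's inequality, since $\hat\gamma$ does not use the choices in the second half. The third was bounded above. The fourth is $O_P(n^{-1/2})$ by Markov's inequality, since $u-\hat u\in\mathcal D$. ∎
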